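# Sparse Multivariate Linear Regression When the Error Covariance Cannot Be Estimated Consistently

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact cost of not knowing a dense error covariance matrix in multivariate linear regression with few relevant predictors and many responses. The covariance is drawn from an arbitrary distribution on the matrices within a constant factor of a reference matrix, such as compound symmetry. The number of responses has no upper limit, so consistent estimation of the covariance is typically impossible. We prove that, unless the sample size sits at a jump in the learning curve of the covariance, the problem is asymptotically equivalent to regression with a *known* error covariance: the posterior mean of the true one. Every risk function attainable in one problem is attainable in the other, after an arbitrarily small change in the noise level. It follows that the oracle who knows the covariance can be matched if and only if the covariance is consistently estimable in normalized Frobenius norm. For compound symmetry corrupted by a randomly rotated matrix, we obtain the exact sparse minimax constant. We also show that the misspecified compound symmetry model loses nothing when the responses far outnumber the subjects.

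## 1. Introduction

When several responses are regressed on the same predictors, the error of one response carries information about the errors of the others. Least squares cannot use this information, but an estimator that exploits zeros in the coefficient matrix can (Zellner, 1962).

Rothman et al. (2010) did so with a Gaussian likelihood and $L_1$-penalties on the coefficients and the error precision matrix. Ham, Price and Rothman (2024) treated strongly associated responses, whose precision matrix is dense, by fitting an equicorrelation model. Lee and Liu (2012) and Ham et al. (2024) proved that estimating the covariance is asymptotically free when the dimensions are fixed. Ham et al. also ran simulations in which the number of responses is comparable to the sample size and compound symmetry is corrupted by a dense random matrix. Their estimators tolerated the corruption, but for sparse coefficients an oracle that knows the covariance did better. How much of that gap is due to the working model, and how much is unavoidable?

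Existing high-dimensional theory does not answer this question. Jain and Tewari (2015) and Chen and Banerjee (2017) match oracle bounds up to constants when the sample size exceeds the number of responses. Molstad (2022) gives error bounds for a convex criterion in that regime. Perrot-Dockès et al. (2018) and Zhou and Zhang (2026) study selection and testing with a well-estimated covariance. Kotekal and Gao (2023) find the minimax rate for a sparse mean under exact equicorrelation.

When the covariance cannot be estimated consistently, optimality is known within restricted families of procedures. Nonlinear shrinkage is optimal among rotation-equivariant estimators of the covariance itself (Ledoit and Péché, 2011; Ledoit and Wolf, 2012; Karamikabir and Arashi, 2026). Closest to our question, Gavish et al. (2022) denoise a low-rank matrix using an inconsistent estimate of the noise covariance. They find the best procedure that whitens, shrinks and recolors, and they note that it need not be the best of all procedures.

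We give an answer that covers all procedures and imposes no form on the covariance model. Let $\bar\Sigma_n$ be the posterior mean of the covariance given $n$ error vectors. A statistician who does not know the covariance can do asymptotically as well as, and no better than, one who is told $\bar\Sigma_n$ and whose errors really have covariance $\bar\Sigma_n$. This holds even though $\bar\Sigma_n$ may be far from the truth. Exact risk calculations for known covariance therefore transfer to unknown covariance.

The proof has two parts. First, the predictive law of a few new error vectors is close to Gaussian in relative entropy per coordinate. We deduce this from an inequality of Ledoux et al. (2015) and a martingale argument in the spirit of Montanari (2008) and Raghavendra and Tan (2012). Second, this weak form of closeness suffices to transfer the risk of an arbitrary estimator, without loss in the constant. Here we use the reverse hypercontractive inequality of Borell (1982), which Liu et al. (2020) applied to related changes of measure. We combine it with the standard device of splitting an observation by added noise and validating (Nemirovski, 2000).

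## 2. Problem setup and proposed benchmark

Let $X\in\mathbb R^{n\times p}$ be an arbitrary nonrandom design, and let $\mathcal B_k$ be the set of $p\times q$ matrices with at most $k$ nonzero rows. In the *actual experiment* we observe
$$
Y=XB+E,\qquad B\in\mathcal B_k. \tag{1}
$$
An unobserved matrix $\Sigma_*$ is drawn from a distribution $\Pi$ that does not depend on $B$. Given $\Sigma_*$, the rows $\epsilon_1,\dots,\epsilon_n$ of $E$ are iid $N_q(0,\Sigma_*)$. We call $\Pi$ the covariance model. Estimators may depend on $\Pi$ and $k$, and may be randomized.

Let $A$ be a known positive definite reference matrix. The loss and risk are
$$
L(\hat B,B)=\frac1{kq}\|X(\hat B-B)A^{-1/2}\|_F^2,\qquad R(\hat B,B)=\mathbb E\,L(\hat B,B).
$$
The expectation includes the draw of $\Sigma_*$, while $B$ is fixed. For strongly associated responses we take $A=I_q+b1_q1_q^T$. Then $L$ is the usual squared prediction error, except that the single direction $1_q$ is downweighted.

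Write $\|M\|_A=\|A^{-1/2}MA^{-1/2}\|_F$ and
$$
\bar\Sigma_m=\mathbb E(\Sigma_*\mid\epsilon_1,\dots,\epsilon_m).
$$
A *working covariance* $\tilde\Sigma$ is a random positive definite matrix defined jointly with $(\Sigma_*,\epsilon_1,\dots,\epsilon_n)$. The canonical choice is $\bar\Sigma_n$, but we allow approximations to it.

The *working experiment at level $t>0$* is our benchmark. A matrix $\tilde\Sigma$ is drawn from its marginal law and revealed. We then observe (1) with fresh errors that are iid $N_q(0,t\tilde\Sigma)$. The risk of an estimator $\tilde B(Y,\tilde\Sigma)$ in this experiment is denoted by $R_t(\tilde B,B)$. The choice $\tilde\Sigma=\Sigma_*$, $t=1$ gives the usual oracle.

**Remark 1.** A fixed covariance matrix can also be studied in this framework. Suppose that $A$ is invariant under permutations of the responses, that the estimator is equivariant under them, and that $B$ is random with exchangeable columns. Then the average risk at a fixed $\Sigma_*$ equals the average risk when $\Pi$ is uniform over the relabelings of $\Sigma_*$.

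## 3. Algorithms

Multiplying $Y$ and $B$ on the right by $A^{-1/2}$ preserves $\mathcal B_k$. We therefore take $A=I_q$ in this section and in Appendices A and B.

For each $T\subseteq\{1,\dots,p\}$ of size $k$, fix a $k$-dimensional subspace $\mathcal V_T\subseteq\mathbb R^n$ containing the columns of $X_T$. Let the columns of $Q_T$ and $Q_T^\perp$ be orthonormal bases of $\mathcal V_T$ and its orthogonal complement. Throughout, $Z_1,\dots,Z_M$ are independent $k\times q$ standard Gaussian matrices.

### 3.1 Algorithms for arbitrary estimators

The next two algorithms convert an estimator for one experiment into an estimator for the other. Each runs the given estimator on many perturbed copies of the data and selects one output by validation. A randomized estimator is run with the same seed each time. The number $M$ and the matrices $O_1,O_2$ are specified in Appendix A.

**Algorithm 1** (from the working experiment to the actual one). The inputs are $\tilde B$, $t>1$, $r\in(t^{-1/2},1)$, and an $n\times n$ orthogonal matrix split into row blocks $O_1$ and $O_2$, the latter with $n_2$ rows. Perform Steps 1–3 for every $T$.

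- **Step 1.** Set $G=O_1Q_T$, $K=(G^TG)^{-1}$ and $\hat\Theta=KG^TO_1Y$. Express the residual $O_1Y-G\hat\Theta$ in an orthonormal basis of the orthogonal complement of the columns of $G$. Call its first $k$ rows $N_0$ and its other $m=n-n_2-2k$ rows $E_0$. Set
$$
U=\hat\Theta+(r^2tI-K)^{1/2}N_0,\qquad U'=\hat\Theta-K(r^2tI-K)^{-1/2}N_0.
$$
- **Step 2.** Draw $\tilde\Sigma$ from its conditional law given that $\epsilon_1,\dots,\epsilon_m$ are the rows of $E_0$. Draw a matrix $W$ with $n-k$ iid $N_q(0,t\tilde\Sigma)$ rows.
- **Step 3.** Set $\Theta_0=U$ and, for $1\le i\le M$,
$$
\Theta_i=Q_T^TX\tilde B\Big(Q_T\big\{U+\sqrt{t(1-r^2)}\,Z_i\tilde\Sigma^{1/2}\big\}+Q_T^\perp W,\ \tilde\Sigma\Big).
$$
Let $\Theta_T$ be the $\Theta_i$ nearest to $U'$. Let $\hat B_T$, supported on $T$, be a least squares coefficient matrix of $Q_T\Theta_T$ on $X_T$.
- **Step 4.** Return the $\hat B_T$ that minimizes $\|O_2(Y-X\hat B_T)\|_F$.

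**Algorithm 2** (from the actual experiment to the working one). The inputs are $\hat B$, $t<1$ and $r\in(t^{1/2},1)$.

- **Step 1.** Draw $E'$ with $n$ iid $N_q(0,\tilde\Sigma)$ rows. Set $Y_1=Y+(r^2-t)^{1/2}E'$ and $Y_2=Y-t(r^2-t)^{-1/2}E'$.
- **Step 2.** Draw $W$ from the conditional law of $(\epsilon_1,\dots,\epsilon_{n-k})^T$ given $\tilde\Sigma$.
- **Step 3.** For every $T$, take as candidates a least squares coefficient matrix of $Y_1$ on $X_T$ and
$$
\hat B\Big(Q_T\big\{Q_T^TY_1+\sqrt{1-r^2}\,Z_i\tilde\Sigma^{1/2}\big\}+Q_T^\perp W\Big),\qquad 1\le i\le M.
$$
- **Step 4.** Return the candidate $B'$ that minimizes $\|Y_2-XB'\|_F$.

### 3.2 Algorithm for convex penalties

Algorithms 1 and 2 do not run in polynomial time. For convex penalties and few predictors, no perturbation is needed. Let $p=k$ and let $X$ have full column rank, so that there is only one set $T$. The following is a two-step procedure of the kind used by Rothman et al. (2010) and Ham et al. (2024).

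**Algorithm 3** (two-step estimator).

- **Step 1.** Compute a covariance estimate $\hat\Sigma$ from the residual rows $(Q_T^\perp)^TY$.
- **Step 2.** Return $\hat B_{\mathcal P}(Y,\hat\Sigma)$, where $\mathcal P$ is a finite convex penalty and
$$
\hat B_{\mathcal P}(Y,\Sigma)=\arg\min_B\Big[\operatorname{tr}\{n^{-1}(Y-XB)^T(Y-XB)\Sigma^{-1}\}+\mathcal P(B)\Big].
$$

## 4. Asymptotic statistical properties

Limits are taken as $n\to\infty$, and $p,q,k,X,A,\Pi$ may all depend on $n$.

**Assumption A.**

- **(A1)** For a fixed $\kappa\ge1$, almost surely $\kappa^{-1}A\preceq\Sigma_*\preceq\kappa A$ and $\kappa^{-1}A\preceq\tilde\Sigma\preceq\kappa A$.
- **(A2)** $1\le k\le p$, $\ k\log(ep/k)=o(n)$ and $\log(ep/k)=o(q)$.
- **(A3)** $q^{-1}\mathbb E\|\bar\Sigma_m-\tilde\Sigma\|_A^2\to0$ for every sequence $m\le n$ with $m/n\to1$.

Condition (A1) permits an eigenvalue of order $q$, as in compound symmetry. Condition (A2) allows $p\gg n$ and places no upper bound on $q$.

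Condition (A3) does not ask for consistency. Define the learning curve $\ell(m)=q^{-1}\mathbb E\|\Sigma_*-\bar\Sigma_m\|_A^2$, which is nonincreasing and at most $\kappa^2$. Since $\bar\Sigma_m$ is a martingale, (A3) with $\tilde\Sigma=\bar\Sigma_n$ says exactly that $\ell(m)-\ell(n)\to0$ when $m/n\to1$.

This holds at almost every sample size, whatever the model. By Helly's theorem, every subsequence has a further subsequence along which $\alpha\mapsto\ell(\lfloor\alpha n\rfloor)$ converges pointwise. Along it, (A3) holds at sample size $\lfloor\alpha n\rfloor$ for every continuity point of the limit, hence for all but countably many $\alpha>0$.

Our main result says that the two experiments have the same attainable risk functions.

**Theorem 1.** *Under Assumption A, fix $0<t_-<1<t_+$. There is a sequence $\varepsilon_n\to0$ such that the following hold for all large $n$.*

*(i) For every estimator $\tilde B$ in the working experiment, there is an estimator $\hat B$ in the actual experiment with*
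$$
R(\hat B,B)\le R_{t_+}(\tilde B,B)+\varepsilon_n\quad\text{for all }B\in\mathcal B_k.
$$

*(ii) For every estimator $\hat B$ in the actual experiment, there is an estimator $\tilde B$ in the working experiment with*
$$
R_{t_-}(\tilde B,B)\le R(\hat B,B)+\varepsilon_n\quad\text{for all }B\in\mathcal B_k.
$$

Part (ii) applies, in particular, to every method that estimates the coefficients and the covariance jointly. Both parts are pointwise in $B$, so they cover any further structure in $B$ and any prior on it.

We say that *the oracle can be matched* if conclusion (i) holds with $\Sigma_*$ in place of $\tilde\Sigma$, for every $t_+>1$.

**Corollary 1.** *Let Assumption A hold.*

*(a) If $\mathcal B\subseteq\mathcal B_k$ is nonempty and closed under multiplication by positive scalars, then*
$$
\inf_{\hat B}\sup_{B\in\mathcal B}R(\hat B,B)-\inf_{\tilde B}\sup_{B\in\mathcal B}R_1(\tilde B,B)\to0.
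$$

*(b) If $\operatorname{rank}(X)\ge k$, the oracle can be matched if and only if $\ell(n)\to0$.*

The next result concerns Algorithm 3. Its true risk agrees with the risk it would have if the fitted covariance were correct.

**Theorem 2.** *In the setting of Section 3.2, let Assumption A hold with $\tilde\Sigma$ equal to the estimate $\hat\Sigma$ computed from $\epsilon_1,\dots,\epsilon_{n-p}$. Then*
$$
\sup_{\mathcal P}\sup_B\Big|R\big(\hat B_{\mathcal P}(\cdot,\hat\Sigma),B\big)^{1/2}-R_1(\hat B_{\mathcal P},B)^{1/2}\Big|\to0.
$$

## 5. Application to corrupted compound symmetry

Let
$$
\Sigma_*=b1_q1_q^T+\Gamma,\qquad\Gamma=VDV^T,\qquad A=I_q+b1_q1_q^T, \tag{2}
$$
where $b\ge0$ and $V$ is Haar distributed on the orthogonal group. The matrix $D$ is diagonal, independent of $V$, and has entries in $[\kappa^{-1},\kappa]$. The empirical distribution of these entries converges almost surely to a nonrandom law $H$ with mean $\bar\tau$. This is the model in Section 8.2 of Ham et al. (2024), with the identity part of compound symmetry absorbed into $D$.

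Suppose first that $q/n\to c\in(0,\infty)$. Let $(\lambda_i,u_i)$ be the eigenpairs of the sample covariance of $n$ draws from $N_q(0,\Gamma)$. We use Theorems 1.1 and 1.4 of Ledoit and Péché (2011, arXiv numbering). Almost surely, the measures that put masses $1/q$ and $u_i^T\Gamma u_i/q$ at $\lambda_i$ converge weakly to nonrandom limits $F$ and $\Psi$, which depend only on $(H,c)$. Put $\delta=d\Psi/dF\in[\kappa^{-1},\kappa]$. For $c\ne1$ and $x>0$, they show that
$$
\delta(x)=\frac{x}{|1-c-cx\,m_F(x)|^2},\qquad m_F(x)=\lim_{y\downarrow0}\int\frac{dF(\lambda)}{\lambda-x-iy}.
$$
Let $H_c$ be the law of $\delta(\lambda)$ when $\lambda\sim F$, and let $H_\infty$ be the point mass at $\bar\tau$. Define
$$
\sigma_c^2=\Big(\int\tau^{-1}\,dH_c(\tau)\Big)^{-1}.
$$
Let $\mathcal B(s)$ consist of the matrices in $\mathcal B_k$ with at most $sq$ nonzero entries in each row.

**Theorem 3.** *Assume (2), (A2) and $q/n\to c\in(0,\infty]$.*

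*(a) Assumption A holds for a working covariance $b1_q1_q^T+\tilde V\tilde D\tilde V^T$. Here $\tilde V$ is Haar distributed and independent of the diagonal matrix $\tilde D$, whose spectral distribution converges to $H_c$ in probability. If $c=\infty$, Assumption A also holds for the compound symmetry matrix $b1_q1_q^T+\bar\tau I_q$.*

*(b) If $\max_{|T|=k}\|n^{-1}X_T^TX_T-I_k\|_{\rm op}\to0$, then*
$$
\lim_{s\to0}\limsup_{n\to\infty}\left|\frac{\inf_{\hat B}\sup_{B\in\mathcal B(s)}R(\hat B,B)}{2s\log(1/s)}-\sigma_c^2\right|=0.
$$

*(c) If $c<\infty$ and $H$ is not a point mass, then $(\int\tau^{-1}dH)^{-1}<\sigma_c^2<\bar\tau$.*

Thus not knowing the corruption is equivalent to knowing it and having its spectrum changed from $H$ to $H_c$. The two outer quantities in (c) are the constants that (b) would have if the errors had known covariance $\Sigma_*$ or known covariance $b1_q1_q^T+\bar\tau I_q$. For finite $c$, part of the gap between them can be closed, even when $q>n$, and the rest cannot be closed by any method.

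When $q/n\to\infty$, the problem is equivalent to one with exact compound symmetry, however large the fixed corruption. Theorem 2 then applies to the compound symmetry matrix fitted to the residuals, with its two eigenvalues truncated to satisfy (A1). Indeed, its eigenvalue of multiplicity $q-1$ converges to $\bar\tau$ in probability, which gives (A3).

## 6. Conclusion

In sparse multivariate regression with many responses, the attainable benchmark is regression with the posterior mean of the error covariance treated as true. It coincides with the usual oracle exactly when the covariance can be estimated consistently in normalized Frobenius norm.

The results have three limits. Risk is averaged over the covariance model. The error term is additive on the scale $kq$, so the theorem does not resolve much smaller risks. Finally, the reference matrix is known, which excludes a diverging eigenvalue in an unknown direction, as in equicorrelation with unknown unequal scales.

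## Appendix A. Proof of Theorem 1

We begin with three lemmas. Let $\gamma$ be the standard Gaussian law on $\mathbb R^{k\times q}$, and let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ with respect to $\gamma$. Constants $C$ depend only on $\kappa,t,r$.

Let $N$ have rows $\epsilon_{m+1},\dots,\epsilon_{m+k}$. For a nonrandom $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, let $\nu_{m,\Sigma}$ be the conditional law of $N\Sigma^{-1/2}$ given $\epsilon_1,\dots,\epsilon_m$. Let $\nu_m$ be the result of substituting $\Sigma=\tilde\Sigma$. It is a function of $(\epsilon_1,\dots,\epsilon_m,\tilde\Sigma)$.

**Lemma 1.** *Under (A1) and (A3), if $m+k\le n$ and $m/n\to1$, then $\mathbb E\,\mathrm{KL}(\nu_m)=o(kq)$.*

*Proof.* We use Theorem 2.2 of Ledoux et al. (2015). Let $\nu$ be centered with a smooth density, and let a matrix-valued map $\tau$ satisfy
$$
\int\langle z,\nabla\varphi\rangle\,d\nu=\int\langle\tau,\nabla^2\varphi\rangle\,d\nu
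$$
for all smooth test functions $\varphi$. Put $\mathsf S^2=\int\|\tau-I\|_F^2\,d\nu$ and $\mathsf I=\int\|\nabla\log(d\nu/d\gamma)\|^2d\nu$. The theorem states that $\mathrm{KL}(\nu)\le\frac12\mathsf S^2\log(1+\mathsf I/\mathsf S^2)$. Since $\log(1+x)\le\sqrt x$, we get $\mathrm{KL}(\nu)\le\frac12\mathsf S\sqrt{\mathsf I}$.

Condition on $\epsilon_1,\dots,\epsilon_m$ and take $\nu=\nu_{m,\Sigma}$. Given $\Sigma_*$, the matrix $Z=N\Sigma^{-1/2}$ is centered Gaussian with covariance $I_k\otimes\Lambda$, where $\Lambda=\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}$. Gaussian integration by parts gives
$$
\mathbb E\langle Z,\nabla\varphi(Z)\rangle=\mathbb E\langle I_k\otimes\Lambda,\nabla^2\varphi(Z)\rangle .
$$
Conditioning on $Z$ on the right shows that we may take $\tau=I_k\otimes\Sigma^{-1/2}\bar\Sigma_{m+k}\Sigma^{-1/2}$. Hence $\mathsf S^2\le\kappa^2kq\,\rho(\Sigma)$, where by the martingale property
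$$
q\rho(\Sigma)=\mathbb E\big(\|\bar\Sigma_{m+k}-\bar\Sigma_m\|_F^2\mid\epsilon_1,\dots,\epsilon_m\big)+\|\bar\Sigma_m-\Sigma\|_F^2.
$$
The functional $\mathsf I$ is convex in $\nu$. For the Gaussian law with covariance $I_k\otimes\Lambda$ it equals $k\operatorname{tr}(\Lambda+\Lambda^{-1}-2I)\le\kappa^2kq$. Therefore
$$
\mathrm{KL}(\nu_{m,\Sigma})\le\tfrac12\kappa^2kq\,\rho(\Sigma)^{1/2}.
$$
Applying (A3) at $m$ and $m+k$ gives $\mathbb E\rho(\tilde\Sigma)\to0$. Jensen's inequality finishes the proof. ∎

**Lemma 2.** *Let $a\ge1$, $r\in(0,1)$, $M\ge e^{3a/(1-r)}$ and $\{\mathrm{KL}(\nu)+1\}/a\le\beta<1/2$. Let $(\mu,\mu')$ be either $(\nu,\gamma)$ or $(\gamma,\nu)$, and let $Z\sim\mu$ be independent of $Z_1,\dots,Z_M$. For every measurable $f\ge0$, with probability at least $1-2\beta$,*
$$
\min_{i\le M}f\big(rZ+\sqrt{1-r^2}\,Z_i\big)\le\frac1{1-2\beta}\int f\,d\mu'.
$$

*Proof.* The data processing inequality gives $\nu(\mathcal F)\log\{1/\gamma(\mathcal F)\}\le\mathrm{KL}(\nu)+\log2$ for every measurable set $\mathcal F$. Also $e^{-a}\le1/a\le\beta$. Thus
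$$
\gamma(\mathcal F)\le e^{-a}\quad\Longrightarrow\quad\max\{\nu(\mathcal F),\gamma(\mathcal F)\}\le\beta. \tag{3}
$$
Let $\mathcal G$ be the set on which $f$ is at most the stated bound. By Markov's inequality $\mu'(\mathcal G)\ge2\beta$, so (3) gives $\gamma(\mathcal G)>e^{-a}$.

Put $\pi(z)=\mathbb P(rz+\sqrt{1-r^2}Z_1\in\mathcal G)$ and $\mathcal F=\{z:\pi(z)<e^{-2a/(1-r)}\}$. Reverse hypercontractivity (Borell, 1982) states that, for any two measurable sets,
$$
\int_{\mathcal F}\pi\,d\gamma\ge\{\gamma(\mathcal F)\gamma(\mathcal G)\}^{1/(1-r)}.
$$
The left side is at most $e^{-2a/(1-r)}$. So $\gamma(\mathcal F)\le e^{-a}$, and $\mu(\mathcal F)\le\beta$ by (3). If $Z\notin\mathcal F$, the probability that all $M$ points miss $\mathcal G$ is at most $\exp\{-M\pi(Z)\}\le\exp(-e^a)\le\beta$. ∎

**Lemma 3.** *Let $x$ be a point of a Euclidean space and let $x_1,\dots,x_J$ be random points. Conditionally on a $\sigma$-field that determines them, let $\xi$ be centered Gaussian with covariance at most $v^2I$. If $\hat x$ is the $x_j$ nearest to $x+\xi$, then*
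$$
(\mathbb E\|\hat x-x\|^2)^{1/2}\le(\mathbb E\min_j\|x_j-x\|^2)^{1/2}+Cv\sqrt{\log(2J)}.
$$

*Proof.* Let $x_*$ be the $x_j$ nearest to $x$. Put $\chi=\max_j|\langle\xi,x_j-x_*\rangle|/\|x_j-x_*\|$, with $0/0=0$. Then
$$
\|\hat x-x\|^2-\|x_*-x\|^2\le2\langle\xi,\hat x-x_*\rangle\le2\chi(\|\hat x-x\|+\|x_*-x\|).
$$
Hence $\|\hat x-x\|\le\|x_*-x\|+2\chi$. The Gaussian maximal inequality gives $\mathbb E\chi^2\le Cv^2\log(2J)$. ∎

*Proof of Theorem 1.* In each part, $m$ is the number of error vectors conditioned on or drawn in Step 2 of the algorithm. Set
$$
d_n=1+\mathbb E\,\mathrm{KL}(\nu_m),\qquad a=(kq\,d_n)^{1/2},\qquad\beta=(d_n/a)^{1/2},\qquad M=\lceil e^{3a/(1-r)}\rceil .
$$
Condition (A2) implies $q\to\infty$. So Lemma 1 gives $\beta\to0$ and $\log M=o(kq)$. By Markov's inequality, $\nu_m$ satisfies the hypothesis of Lemma 2 with probability at least $1-\beta$. None of these choices depends on $B$ or on the given estimator.

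Fix $B$ and a set $T_*$ of size $k$ containing its nonzero rows. Write $Q=Q_{T_*}$, $Q^\perp=Q_{T_*}^\perp$ and $\Theta=Q^TXB$, so that $XB=Q\Theta$.

*Part (i).* We use Algorithm 1 with $t=t_+$. By (A2), we can choose $\zeta=n_2/n\to0$ so slowly that $k\log(ep/k)=o(n_2)$ and $\log(ep/k)=o(\zeta q)$. We can then fix $(O_1,O_2)$ such that
$$
\|O_2v\|^2=\{1+o(1)\}\zeta\|v\|^2\quad\text{uniformly over }T,T'\text{ and }v\in\mathcal V_T+\mathcal V_{T'}. \tag{4}
$$
To see this, take a Haar orthogonal matrix. By the usual net argument (Baraniuk et al., 2008), the relative error on one such subspace exceeds $x\in(0,1)$ with probability at most $C9^{2k}e^{-x^2n_2/C}$. There are at most $\binom pk^2$ subspaces, so a union bound gives (4). It follows that $K=I+o(1)$ in operator norm, so Step 1 is well defined for large $n$. Also $m/n\to1$.

Consider Steps 1–3 at $T=T_*$, and condition on $\Sigma_*$. The rows of $N_0$ and $E_0$ are iid $N_q(0,\Sigma_*)$. They are independent of $\hat\Theta-\Theta$, which is centered Gaussian with covariance $K\otimes\Sigma_*$. Computing covariances shows that $U$, $U'$ and $E_0$ are independent. Moreover $U=\Theta+r\sqrt t\,N$, where $N$ has iid $N_q(0,\Sigma_*)$ rows, and $U'-\Theta$ is centered Gaussian with covariance at most $CI$.

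Now remove the conditioning on $\Sigma_*$. Condition instead on $E_0$, $\tilde\Sigma$, $W$ and the seed of $\tilde B$. The last three are independent of $N$ given $E_0$. So $Z=N\tilde\Sigma^{-1/2}$ has conditional law $\nu_m$. Define
$$
f(z)=\frac1{kq}\Big\|Q^TX\tilde B\big(Q\{\Theta+\sqrt t\,z\tilde\Sigma^{1/2}\}+Q^\perp W,\ \tilde\Sigma\big)-\Theta\Big\|_F^2 .
$$
Then $\|\Theta_i-\Theta\|_F^2/(kq)=f(rZ+\sqrt{1-r^2}Z_i)$ for $i\ge1$. When $z\sim\gamma$, the arguments of $\tilde B$ have exactly the law of the working experiment. Hence $\mathbb E\int f\,d\gamma\le R_t(\tilde B,B)$.

Apply Lemma 2 with $(\mu,\mu')=(\nu_m,\gamma)$. Its conclusion fails with total probability at most $3\beta$. On that event we use $\Theta_0$, which satisfies $\mathbb E\|\Theta_0-\Theta\|_F^4\le C(kq)^2$. By the Cauchy–Schwarz inequality,
$$
\frac1{kq}\mathbb E\min_{0\le i\le M}\|\Theta_i-\Theta\|_F^2\le\min\Big\{\frac{R_t(\tilde B,B)}{1-2\beta}+C\sqrt\beta,\ C\Big\}. \tag{5}
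$$
Call the right side $\bar R$. Lemma 3, with $\xi=U'-\Theta$, shows that the selection in Step 3 adds $o(1)$ to $\bar R^{1/2}$. Projecting onto the columns of $X_{T_*}$ does not increase the error. Hence $R(\hat B_{T_*},B)^{1/2}\le\bar R^{1/2}+o(1)$.

Given $\Sigma_*$, the matrix $O_2E$ is independent of all the $\hat B_T$. Apply Lemma 3 to the points $O_2X\hat B_T$ and use (4). The output $\hat B$ of Step 4 satisfies
$$
R(\hat B,B)^{1/2}\le\{1+o(1)\}R(\hat B_{T_*},B)^{1/2}+C\Big\{\frac{\log(ep/k)}{\zeta q}\Big\}^{1/2}\le\bar R^{1/2}+o(1).
$$
Because $\bar R\le C$, this gives $R(\hat B,B)\le R_t(\tilde B,B)+o(1)$, uniformly in $B$ and $\tilde B$.

*Part (ii).* We use Algorithm 2 with $t=t_-$ and $m=n-k$. Given $\tilde\Sigma$, the matrices $Y_1$ and $Y_2$ are independent Gaussians with mean $XB$. The rows of $Y_1$ have covariance $r^2\tilde\Sigma$, and those of $Y_2$ have covariance at most $CI$.

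Condition on $W$, $\tilde\Sigma$ and the seed of $\hat B$. Then $Q^TY_1=\Theta+rZ\tilde\Sigma^{1/2}$ with $Z\sim\gamma$. Define
$$
f(z)=L\Big(\hat B\big(Q\{\Theta+z\tilde\Sigma^{1/2}\}+Q^\perp W\big),B\Big).
$$
The $i$th candidate at $T_*$ has loss $f(rZ+\sqrt{1-r^2}Z_i)$.

In the actual experiment, the rows of $(Q^\perp)^TY$ followed by those of $Q^TY-\Theta$ have the law of $\epsilon_1,\dots,\epsilon_n$. So $\int f\,d\nu_m$ is the expected loss of $\hat B$ in that experiment, given its seed and $(Q^\perp)^TY=W$. Therefore $\mathbb E\int f\,d\nu_m=R(\hat B,B)$.

Apply Lemma 2 with $(\mu,\mu')=(\gamma,\nu_m)$, and use the least squares candidate at $T_*$ when its conclusion fails. The expected minimum loss over all candidates obeys (5), with $R(\hat B,B)$ in place of $R_t(\tilde B,B)$. There are $(M+1)\binom pk=e^{o(kq)}$ candidates. Lemma 3, with $\xi=Y_2-XB$, completes the proof. ∎

## Appendix B. Proofs of Corollary 1 and Theorem 2

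Let $0\prec\Lambda\preceq\kappa'I$ be a random matrix with bounded inverse. Let $\bar\Lambda$ be a conditional expectation of it, and put $\Delta=\Lambda-\bar\Lambda$. The identity
$$
\Lambda^{-1}=\bar\Lambda^{-1}-\bar\Lambda^{-1}\Delta\bar\Lambda^{-1}+\bar\Lambda^{-1}\Delta\Lambda^{-1}\Delta\bar\Lambda^{-1}
$$
gives
$$
\mathbb E\operatorname{tr}(\Lambda^{-1}-\bar\Lambda^{-1})\ge\kappa'^{-3}\,\mathbb E\|\Lambda-\bar\Lambda\|_F^2. \tag{6}
$$

*Proof of Corollary 1.* (a) Let $R^*$ and $R_t^*$ be the minimax risks in the two experiments. Rescaling the data gives $R_t^*=tR_1^*$. Theorem 1 then gives
$$
t_-R_1^*-\varepsilon_n\le R^*\le t_+R_1^*+\varepsilon_n .
$$
The construction in Part (i) with $t_+=2$ shows that $R^*$ is bounded, and hence so is $R_1^*$. Now let $t_\pm\to1$.

(b) If $\ell(n)\to0$, then (A3) also holds with $\Sigma_*$ in place of $\tilde\Sigma$, and Theorem 1 applies.

Conversely, suppose that the oracle can be matched. Fix $T$ with $\operatorname{rank}(X_T)=k$. Let $B$ be supported on $T$, with $Q_T^TXB\sim\gamma$. When the error covariance is a revealed random matrix $\Sigma$, the Bayes risk is
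$$
g(\Sigma)=1-q^{-1}\mathbb E\operatorname{tr}(I+\Sigma)^{-1}.
$$
The Bayes risk in the actual experiment is at least $g(t_-\tilde\Sigma)-o(1)$ by Theorem 1(ii). It is at most $g(t_+\Sigma_*)+o(1)$ by hypothesis. Letting $t_\pm\to1$ and using (A3), we obtain $g(\bar\Sigma_n)\le g(\Sigma_*)+o(1)$. Inequality (6) with $\Lambda=I+\Sigma_*$ gives $\ell(n)\to0$. ∎

*Proof of Theorem 2.* Condition on the residual rows, which fixes $\hat\Sigma=\tilde\Sigma$. In both experiments $Q_T^TY=Q_T^TXB+Z\tilde\Sigma^{1/2}$. The law of $Z$ is $\nu_{n-p}$ in the actual experiment and $\gamma$ in the working one. By the transportation inequality of Talagrand (1996), these laws have a coupling $(Z,Z')$ with $\mathbb E\|Z-Z'\|_F^2\le2\,\mathrm{KL}(\nu_{n-p})$.

The map $Q_T^TY\mapsto Q_T^TX\hat B_{\mathcal P}$ is a proximal map for the norm $\|\cdot\,\tilde\Sigma^{-1/2}\|_F$, so it is nonexpansive in that norm. The two fitted matrices therefore differ by at most $\sqrt\kappa\,\|Z-Z'\|_F$ in Frobenius norm. Lemma 1 and the triangle inequality in $L^2$ finish the proof. ∎

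## Appendix C. Proof of Theorem 3

Write $\epsilon_i=\sqrt b\,f_i1_q+z_i$. Here $z_i\sim N_q(0,\Gamma)$ given $\Gamma$, and the $f_i$ are standard normal and independent of everything else. Put
$$
S_m=\frac1m\sum_{i\le m}z_iz_i^T,\qquad\bar\Gamma_m=\mathbb E(\Gamma\mid z_1,\dots,z_m),\qquad\tilde\Sigma=b1_q1_q^T+\bar\Gamma_n .
$$
Condition (A1) holds, and the law of $\bar\Gamma_n$ is invariant under orthogonal conjugation.

The next lemma identifies $\bar\Gamma_m$. Finer results for individual eigenvectors are known under regularity conditions on the spectrum (Ding et al., 2024). We give a direct argument that needs no such conditions.

**Lemma 4.** *Let $q/m\to c\in(0,\infty)$. There are Lipschitz functions $\delta_\eta:\mathbb R\to[\kappa^{-1},\kappa]$, depending only on $(H,c,\eta)$, such that $\delta_\eta\to\delta$ in $L^2(F)$ as $\eta\to0$ and*
$$
\lim_{\eta\to0}\limsup_{m\to\infty}q^{-1}\mathbb E\|\bar\Gamma_m-\delta_\eta(S_m)\|_F^2=0.
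$$

*Proof.* Condition on $z_1,\dots,z_m$ and use coordinates in which $S_m=\operatorname{diag}(\lambda_1,\dots,\lambda_q)$. The prior of $\Gamma$ is invariant under orthogonal conjugation. The likelihood is proportional to $\det(\Gamma)^{-m/2}\exp\{-m\operatorname{tr}(\Gamma^{-1}S_m)/2\}$. Changing signs of coordinates shows that $\bar\Gamma_m=\operatorname{diag}(d_1,\dots,d_q)$.

Conjugate $\Gamma$ by a rotation in the $(i,j)$ plane. At angle zero, the derivative of $\Gamma_{ij}$ is $\Gamma_{jj}-\Gamma_{ii}$, and that of $\operatorname{tr}(\Gamma^{-1}S_m)$ is $2(\lambda_i-\lambda_j)(\Gamma^{-1})_{ij}$. The prior mean of $\Gamma_{ij}$ times the likelihood does not depend on the angle. Differentiating it gives
$$
d_j-d_i=m(\lambda_i-\lambda_j)\,\mathbb E\{\Gamma_{ij}(\Gamma^{-1})_{ij}\mid z_1,\dots,z_m\}. \tag{7}
$$
Let $w(x,y)=(|x-y|+\eta)^{-1}$. Since $\sum_j|\Gamma_{ij}(\Gamma^{-1})_{ij}|\le\kappa^2$, identity (7) gives
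$$
\sum_jw(\lambda_i,\lambda_j)|d_i-d_j|\le m\kappa^2 .
$$
Put $\phi_m(x)=q^{-1}\sum_jw(x,\lambda_j)$ and $\psi_m(x)=q^{-1}\sum_jw(x,\lambda_j)d_j$. Then
$$
\Big|d_i-\frac{\psi_m(\lambda_i)}{\phi_m(\lambda_i)}\Big|\le\min\Big\{\kappa,\frac{m\kappa^2}{q\,\phi_m(\lambda_i)}\Big\}. \tag{8}
$$

Recall that $d_j$ is the conditional mean of $u_j^T\Gamma u_j$. The limits quoted in Section 5 and bounded convergence give, in probability,
$$
\phi_m\to\phi=\int w(\cdot,y)\,dF(y),\qquad\psi_m\to\psi=\int w(\cdot,y)\,d\Psi(y).
$$
The convergence is uniform on compact sets, because these functions are uniformly Lipschitz. Set $\delta_\eta=\psi/\phi$, which is $2\kappa/\eta$-Lipschitz. By (8), the upper limit in the lemma is at most $\int\min\{\kappa,\kappa^2/(c\phi)\}^2dF$.

Finally, write $J_h=[x-h,x+h]$. Then
$$
\phi(x)=\int_0^\infty\frac{F(J_h)}{(h+\eta)^2}\,dh,\qquad\psi(x)=\int_0^\infty\frac{\Psi(J_h)}{(h+\eta)^2}\,dh .
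$$
By the differentiation theorem for measures, for $F$-almost every $x$ we have $\liminf_{h\to0}F(J_h)/h>0$ and $\Psi(J_h)/F(J_h)\to\delta(x)$. Hence $\phi(x)\to\infty$ and $\delta_\eta(x)\to\delta(x)$ as $\eta\to0$. Dominated convergence proves both claims. ∎

*Proof of Theorem 3(a).* Let $m\le n$ with $m/n\to1$. We have
$$
\bar\Sigma_m=b1_q1_q^T+\mathbb E(\bar\Gamma_m\mid\epsilon_1,\dots,\epsilon_m),
$$
and $\|\cdot\|_A\le\|\cdot\|_F$. By Jensen's inequality, (A3) follows if $\bar\Gamma_m$ and $\bar\Gamma_n$ can both be approximated arbitrarily well, in $q^{-1}\mathbb E\|\cdot\|_F^2$, by the same function of $\epsilon_1,\dots,\epsilon_m$.

Suppose that $c<\infty$, and let $P=I-1_q1_q^T/q$. The matrix $PS_mP$ is a function of $\epsilon_1,\dots,\epsilon_m$. The matrices $S_m-PS_mP$ and $S_n-(m/n)S_m$ have rank $o(q)$, and $S_m$ and $S_n$ have operator norm $O_p(1)$. So $S_m$ and $S_n$ are both within $o_p(\sqrt q)$ of $PS_mP$ in Frobenius norm. A Lipschitz function acts on symmetric matrices as a Lipschitz map in this norm. By Lemma 4, $\delta_\eta(PS_mP)$ is the required approximation. Lemma 4 also shows that the spectral distribution of $\bar\Gamma_n$ tends to $H_c$.

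Suppose that $c=\infty$. Identity (7) holds in every dimension. It shows that $\bar\Gamma_m$ acts as a scalar on the null space of $S_m$, which has dimension $q-o(q)$. Its eigenvalues are bounded, and $q^{-1}\operatorname{tr}\bar\Gamma_m\to\bar\tau$ in $L^2$. So $q^{-1}\mathbb E\|\bar\Gamma_m-\bar\tau I\|_F^2\to0$, and likewise for $\bar\Gamma_n$. ∎

*Proof of Theorem 3(b).* By Corollary 1(a), it suffices to treat the working experiment at level one. Write $\sigma=\sigma_c$ and $\Omega=\sigma^2\tilde\Sigma^{-1}$, so that $\|\Omega\|_{\rm op}\le\kappa^2$. Fix $\omega\in(0,1/4)$. We claim that there is $s'>0$ such that, with probability tending to one,
$$
|v^T\Omega v-1|\le\omega\quad\text{for all unit vectors }v\text{ with at most }s'q\text{ nonzero entries}. \tag{9}
$$

For fixed unit vectors $u,v$, concentration on the sphere and polarization give
$$
\mathbb P\big(|u^T\bar\Gamma_n^{-1}v-u^Tv\,q^{-1}\operatorname{tr}\bar\Gamma_n^{-1}|>x\big)\le Ce^{-qx^2/C}.
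$$
Also $q^{-1}\operatorname{tr}\bar\Gamma_n^{-1}\to\sigma^{-2}$ in probability. For small $s'$, a net of size $\exp\{Cqs'\log(1/s')\}$ makes this approximation uniform over the $v$ in (9), both for $u=v$ and for $u=1_q/\sqrt q$. For such $v$ we have $|1_q^Tv|\le\sqrt{s'q}$. The Sherman–Morrison formula gives
$$
0\le v^T(\bar\Gamma_n^{-1}-\tilde\Sigma^{-1})v\le\kappa(1_q^T\bar\Gamma_n^{-1}v)^2/q .
$$
Taking $x$ and then $s'$ small proves (9).

*Upper bound.* Split $Y$ by added noise as in Step 1 of Algorithm 2, so that $Y_1$ has row covariance $(1+\omega)\tilde\Sigma$. For each $T$, compute from $Y_1$ the least squares estimator and the estimator described below. Select among all of these with $Y_2$. By Lemma 3 and the argument for (5), it suffices to bound the loss at the correct $T$ with probability tending to one, uniformly in $B$.

Each row of $\sqrt n$ times the least squares estimator has the form $\vartheta+\xi$. Here $\vartheta$ has support $J$ with $|J|\le sq$, and $\xi\sim N_q(0,v_0\tilde\Sigma)$ with $v_0\le1+2\omega$. Put
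$$
\lambda_0^2=2(1+4\omega)\sigma^2\log(1/s),\qquad\lambda=(1+\omega)\lambda_0 .
$$
Let $\hat\vartheta$ minimize $\frac12(\vartheta+\xi-x)^T\Omega(\vartheta+\xi-x)+\lambda\|x\|_1$ over $x$. We follow the usual cone argument (Bickel et al., 2009).

Set $h=\hat\vartheta-\vartheta$, $g=\Omega\xi$ and $\chi=\|g_J\|+\|(|g|-\lambda_0)_+\|$. The optimality conditions give $h^T\Omega h\le g^Th+\lambda(\|h_J\|_1-\|h_{J^c}\|_1)$. Hence
$$
h^T\Omega h+\omega\lambda_0\|h_{J^c}\|_1\le(\lambda\sqrt{sq}+\chi)\|h\|. \tag{10}
$$
Condition on a $\tilde\Sigma$ satisfying (9). The entries of $g$ have variance at most $(1+4\omega)\sigma^2$, so $\mathbb E\chi\le C\sqrt{sq}$. For small fixed $s$, Gaussian concentration gives $\chi\le\omega\lambda\sqrt{sq}$ except with probability exponentially small in $q$. Since $k=o(q)$, this holds for all $k$ rows with probability tending to one.

Then (10) gives $\|h\|_1\le C\omega^{-1}\sqrt{sq}\,\|h\|$. Deleting the $\lfloor s'q\rfloor$ entries of $h$ that are largest in absolute value leaves a vector of norm at most
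$$
\|h\|_1/\sqrt{s'q}\le C\omega^{-1}\sqrt{s/s'}\,\|h\| .
$$
For small $s$, (9) therefore gives $h^T\Omega h\ge(1-2\omega)\|h\|^2$. Substituting in (10) yields
$$
\|h\|^2\le\{1+O(\omega)\}\,2\sigma^2sq\log(1/s).
$$
Summing over rows, and using $A\succeq I$ and the condition on $X$, proves the upper bound.

*Lower bound.* We use the two-point prior of Donoho et al. (1992). Fix $T$, and let $B$ vanish outside the rows in $T$. Let the remaining entries of $\sqrt nB$ be iid, equal to $\mu$ with probability $(1-\omega)s$ and to zero otherwise, where
$$
\mu^2=\frac{2(1-\omega)\sigma^2\log(1/s)}{1+2\omega}.
$$
This prior gives mass $1-o(1)$ to $\mathcal B(s)$. Projecting an estimator onto the convex hull of the prior's support makes its loss bounded there and does not increase it. So the minimax risk is at least the Bayes risk minus $o(1)$.

Let $\Delta$ be the $k\times q$ error of the posterior mean of these entries. Since $A^{-1}\succeq P$, the Bayes risk is at least
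$$
\{1-o(1)\}\,\mathbb E\big(\|\Delta\|_F^2-\|\Delta1_q\|^2/q\big)/(kq).
$$
The subtracted term is negligible, because comparison with the prior variance gives $\mathbb E\|\Delta1_q\|^2/q\le k\mu^2$.

To bound the error in entry $(j,l)$ from below, reveal all other entries. A sufficient statistic is then that entry plus Gaussian noise of variance $\sigma^2/\{n^{-1}(X^TX)_{jj}\Omega_{ll}\}$. Under (9), this variance is at least $\sigma^2/(1+2\omega)$ for large $n$. When the entry equals $\mu$, its posterior odds of being nonzero are at most
$$
2s^\omega\exp\{\sqrt{2\log(1/s)}\,|z|\},\qquad z\sim N(0,1).
$$
These odds tend to zero in probability as $s\to0$. So for small $s$ and large $n$, every entry has mean squared error at least $(1-2\omega)s\mu^2$. Letting $\omega\to0$ in both bounds completes the proof. ∎

*Proof of Theorem 3(c).* The law $H_c$ has mean $\Psi(\mathbb R)=\bar\tau$. It is not a point mass, because
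$$
\int x\,\delta(x)\,dF(x)=\lim q^{-1}\operatorname{tr}(\Gamma S_n)=\int\tau^2dH>\bar\tau^2=\bar\tau\int x\,dF(x).
$$
Hence $\sigma_c^2<\bar\tau$.

For the other inequality, let $\tau_1,\dots,\tau_q$ be the eigenvalues of $\Gamma$. Working in its eigenbasis gives
$$
\frac1q\,\mathbb E\|\Gamma S_n-S_n\Gamma\|_F^2=\frac1{nq}\,\mathbb E\sum_{i,j}(\tau_i-\tau_j)^2\tau_i\tau_j ,
$$
which has a positive limit. Since $\bar\Gamma_n$ commutes with $S_n$, we also have
$$
\|\Gamma S_n-S_n\Gamma\|_F\le2\|S_n\|_{\rm op}\|\Gamma-\bar\Gamma_n\|_F .
$$
Both $\mathbb E\|S_n\|_{\rm op}^4$ and $q^{-1}\|\Gamma-\bar\Gamma_n\|_F^2$ are bounded. By the Cauchy–Schwarz inequality, $q^{-1}\mathbb E\|\Gamma-\bar\Gamma_n\|_F^2$ stays away from zero. Inequality (6) with $\Lambda=\Gamma$ now gives $\int\tau^{-1}dH>\int\tau^{-1}dH_c$. ∎
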